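\documentclass[12pt]{article}
\usepackage{times}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\Rad}{\hat{\mathcal{R}}}
\newcommand{\JS}{D_{\mathrm{JS}}}
\newcommand{\TV}{D_{\mathrm{TV}}}
\newcommand{\Rm}{R_{\max}}
\DeclareMathOperator{\artanh}{artanh}

\title{On the Value Discrepancy of Imitation Learning:\\ A Short Proof by Sample Splitting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An imitator is judged by how far its value falls from the expert's. Xu, Li and Yu (2019) showed that for generative adversarial imitation learning (GAIL) this gap is of order $\frac1{1-\gamma}$, against $\frac1{(1-\gamma)^2}$ for behavioral cloning. We give a short, self-contained proof. The population bound for GAIL follows from one substitution, which plays the reward as the discriminator. The finite-sample bound follows by fitting a discriminator on a random half of the demonstrations and testing it on the other half. Pinsker's inequality, McDiarmid's inequality and ghost samples are not needed, and the constants are equal or better. The finite-sample bound as originally printed is false without qualification. We prove its corrected form and show that each correction is necessary.
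\end{abstract}

\section{Introduction}

In sequential decision making, a small imitation error can grow with the horizon. \citet{xu2019}, henceforth XLY, quantified this for a discount factor $\gamma$. They recovered the known quadratic bound for behavioral cloning (BC). Their main result is a linear bound for GAIL, in a population form (their Theorem~6.1) and a finite-sample form (their Theorem~6.2).

This paper derives both forms from two lemmas, each proved from scratch in a few lines. Table~\ref{tab} shows what they replace. The main saving is Lemma~\ref{lem:split}. It treats the signs in the empirical Rademacher complexity as a split of the data into a training set and a test set. As a result, no concentration inequality for a supremum is ever needed.

\begin{table}[ht]
\centering\small
\caption{Ingredients of the value bounds for GAIL.}\label{tab}
\begin{tabular}{@{}lll@{}}
\toprule
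\textbf{Step} & \textbf{Known route} & \textbf{This paper}\\
\midrule
Value gap from divergence & total variation, Pinsker twice & Lemma~\ref{lem:game}\\
Value gap from neural distance & total variation, Pinsker, symmetrized KL & Lemma~\ref{lem:game}\\
\midrule
Tail of the uniform deviation & McDiarmid (a martingale argument) & Lemma~\ref{lem:split}\\
Mean of the uniform deviation & ghost sample, symmetrization & not needed\\
Expected to empirical complexity & bounded differences again & not needed\\
\bottomrule
\end{tabular}
\end{table}

We prove the population theorem exactly as XLY state it. For the finite-sample theorem, we prove the inequality reached in their appendix, whose last term is a fourth root of $\log(1/\delta)/m$. It implies their printed square-root version throughout the small-sample regime that their proof invokes. Outside that regime the printed version can fail. We also make two necessary hypotheses explicit. Finally, when the error is measured by the attained training loss, as in their summary table, we prove the square-root rate for every sample size.

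Sections~\ref{sec:bg} and~\ref{sec:rel} give notation and earlier work. Section~\ref{sec:tools} proves the two lemmas. Sections~\ref{sec:bc} and~\ref{sec:gail} treat BC and GAIL, with theorems numbered as in XLY. The appendix contains the counterexamples, and no proof depends on it.

\section{Background}\label{sec:bg}

\subsection{Preliminaries}

\textbf{Markov decision process.} As in XLY, the state space $S$ and action space $A$ are finite. The transition kernel is $P$, the initial distribution is $d_0$, the discount is $\gamma\in(0,1)$, and the reward satisfies $|r|\le\Rm$. Write $\mu f=\sum_x\mu(x)f(x)$. A stationary policy $\pi$ has occupancies and value
\[
d_\pi(s)=(1-\gamma)\sum_{t\ge0}\gamma^t\Pr(s_t=s;\pi),\qquad
\rho_\pi(s,a)=d_\pi(s)\pi(a|s),\qquad
V^\pi=\frac{\rho_\pi r}{1-\gamma}.
\]
The expert is $\pi_E$. Logarithms are natural, $\delta\in(0,1)$, and $L=\log(1/\delta)$.

\medskip\noindent
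\textbf{Elementary facts.} Comparing power series gives $1\le\cosh x\le e^{x^2/2}$. Since the exponential lies below its chord on $[-c,c]$,
\begin{equation}\label{eq:chord}
\E\xi=0,\quad|\xi|\le c\quad\Longrightarrow\quad \E e^{\xi}\le\cosh c\le e^{c^2/2}.
\end{equation}
By Markov's inequality, $\E e^Y\le1$ implies that $Y\le L$ with probability at least $1-\delta$.

\subsection{Adversary-based Imitation Learning}

For distributions $\mu,\nu$ on $S\times A$, a GAIL discriminator $D:S\times A\to[0,1]$ earns, up to an additive constant,
\[
G(D)=\mu\log(2D)+\nu\log(2-2D),
\]
with $0\log0=0$. In each coordinate, $p\log z+q\log(1-z)$ is largest at $z=p/(p+q)$. So $D^*=\mu/(\mu+\nu)$ is optimal \citep{gan}, and by the definition of the Jensen--Shannon divergence,
\begin{equation}\label{eq:js}
G(D)\le G(D^*)=\mu\log\frac{2\mu}{\mu+\nu}+\nu\log\frac{2\nu}{\mu+\nu}=2\JS(\mu,\nu).
\end{equation}

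For a class $\cD$ of real functions, the \emph{neural distance} \citep{arora} and the \emph{empirical Rademacher complexity} on a sample $X_1,\dots,X_m$ are
\[
d_\cD(\mu,\nu)=\sup_{D\in\cD}(\mu-\nu)D,\qquad
\Rad(\cD)=\frac1m\,\E_\sigma\sup_{D\in\cD}\sum_{i=1}^m\sigma_iD(X_i),
\]
where the $\sigma_i$ are independent uniform signs.

\section{Related Work}\label{sec:rel}

Quadratic compounding in BC goes back to \citet{ross} and \citet{syed}. The contraction argument in Section~\ref{sec:bc} is folklore and is included only to complete the comparison.

GAIL is due to \citet{gail}. The finite-sample analysis of XLY adapts the GAN theory of \citet{zhang18}, from which we keep two ideas. One is to test with the log density ratio, and the other is to compare with the best policy by the triangle inequality. The sequel \citep{xu2020} proves a different finite-sample bound, under the assumption that the reward lies in the span of the discriminators. All three papers rest on the standard Rademacher bound. Its usual proof consists of the last three steps of Table~\ref{tab} \citep{mohri}, and recent expositions still use McDiarmid's inequality and symmetrization \citep{bandeira}.

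Lemma~\ref{lem:game} is an instance of a classical method: insert a multiple of a test function into a variational formula for a divergence. \citet{agrawal} develop this method in general. Here the formula is the GAIL objective itself.

Lemma~\ref{lem:split} draws on two known ideas. \citet{bbl} measure complexity by the largest discrepancy between two halves of a sample, which they analyze by bounded differences. \citet{wasserman} use the fact that a likelihood ratio fitted on one half has mean at most one on the other, and they average over splits. Related comparisons between maximized likelihood ratios and Rademacher complexity appear in \citet{grunwald}. We have not seen Lemma~\ref{lem:split} or its proof elsewhere. The use of the Hellinger affinity in Theorem~\ref{thm:fast} is classical \citep{lecam,zhang06}.

\section{Discrepancy Analysis}\label{sec:tools}

The first lemma evaluates the GAIL objective at two discriminators.

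\begin{lem}\label{lem:game}
Let $\mu,\nu$ be distributions and let $|f|\le B$, where $B>0$. Then
\[
|(\mu-\nu)f|\le2B\sqrt{2\JS(\mu,\nu)}.
\]
If $\mu$ and $\nu$ are positive, then also $\JS(\mu,\nu)\le\frac14(\mu-\nu)\log(\mu/\nu)$.
\end{lem}

\begin{proof}
For any function $h$, the discriminator $D=e^h/(2\cosh h)$ earns
\[
G(D)=(\mu-\nu)h-(\mu+\nu)\log\cosh h.
\]
Put $g=(\mu-\nu)f$ and take $h=tf$ with $t=g/(2B^2)$. By \eqref{eq:js} and $\log\cosh x\le x^2/2$,
\[
2\JS(\mu,\nu)\ge tg-t^2B^2=g^2/(4B^2).
\]
For the second claim take $h=\frac12\log(\mu/\nu)$, so that $D=D^*$, and use $\log\cosh\ge0$.
\end{proof}

The second lemma makes the Chernoff bound uniform over a class.

\begin{lem}\label{lem:split}
Let $X_1,\dots,X_m$ be i.i.d.\ from $\nu$, with empirical distribution $\hat\nu$. Let $\cH$ be a nonempty compact set of functions on $S\times A$, and put $\psi(h)=\log(\nu e^h)$. Then
\[
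\E\exp\Bigl(\frac m2\max_{h\in\cH}\bigl[\hat\nu h-\psi(h)\bigr]-m\Rad(\cH)\Bigr)\le1.
\]
\end{lem}

\begin{proof}
Let $T=\{i:\sigma_i=1\}$. Using only $T$ and $(X_i)_{i\in T}$, choose $h_T\in\cH$ to maximize
\[
F_T(h)=\sum_{i\in T}h(X_i)-\sum_{i\notin T}\psi(h).
\]
Each index lies in $T$ with probability $\frac12$, so $\E_\sigma F_T(h)=\frac m2[\hat\nu h-\psi(h)]$ for every fixed $h$. Also,
\[
F_T(h_T)=\sum_{i=1}^m\sigma_ih_T(X_i)+Y,\qquad\text{where}\quad Y=\sum_{i\notin T}\bigl[h_T(X_i)-\psi(h_T)\bigr].
\]
Hence, for every sample,
\[
\frac m2\max_{h\in\cH}\bigl[\hat\nu h-\psi(h)\bigr]\le\E_\sigma F_T(h_T)\le m\Rad(\cH)+\E_\sigma Y.
\]
Given $T$ and $(X_i)_{i\in T}$, the function $h_T$ is fixed, and $e^Y$ is a product of independent factors of mean one. Jensen's inequality now gives $\E e^{\E_\sigma Y}\le\E e^Y=1$.
\end{proof}

\section{Behavioral Cloning}\label{sec:bc}

\begin{thm}\label{thm:bc}
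For any policy $\pi$, let $\eta=\E_{s\sim d_{\pi_E}}\TV\bigl(\pi(\cdot|s),\pi_E(\cdot|s)\bigr)$, where $\TV(p,q)=\frac12\|p-q\|_1$. Then
\[
|V^\pi-V^{\pi_E}|\le\frac{2\Rm\,\eta}{(1-\gamma)^2}.
\]
\end{thm}

\begin{proof}
We have $\rho_\pi-\rho_{\pi_E}=d_{\pi_E}(\pi-\pi_E)+(d_\pi-d_{\pi_E})\pi$ pointwise. Every policy satisfies $d_\pi=(1-\gamma)d_0+\gamma\rho_\pi P$. Therefore
\[
\|\rho_\pi-\rho_{\pi_E}\|_1\le2\eta+\|d_\pi-d_{\pi_E}\|_1\le2\eta+\gamma\|\rho_\pi-\rho_{\pi_E}\|_1.
\]
Solve for the left side and multiply by $\Rm/(1-\gamma)$.
\end{proof}

\section{Generative Adversarial Imitation Learning}\label{sec:gail}

Let $\pi_{GA}$ be the learned policy. Write $\mu=\rho_{\pi_{GA}}$, $\nu=\rho_{\pi_E}$ and
\[
g=(\mu-\nu)r=(1-\gamma)(V^{\pi_{GA}}-V^{\pi_E}).
\]

\subsection{Horizon Dependency}

\begin{thm}\label{thm:pop}
The learned policy satisfies
\[
|V^{\pi_{GA}}-V^{\pi_E}|\le\frac{2\sqrt2\,\Rm}{1-\gamma}\sqrt{\JS(\rho_{\pi_{GA}},\rho_{\pi_E})}.
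\]
\end{thm}

\begin{proof}
Take $f=r$ in Lemma~\ref{lem:game}.
\end{proof}

\subsection{Sample Complexity}

Fix a policy class $\Pi$ and a discriminator class $\cD$, and assume the following.
\begin{itemize}
\item[(A1)] $\cD=-\cD$, and $|D|\le\Delta$ for all $D\in\cD$, where $\Delta>0$.
\item[(A2)] The occupancies are positive, and $\Lambda=\sup_{\pi\in\Pi}\|\log(\rho_\pi/\nu)\|_{\cD,1}$ is finite. Here $\|f\|_{\cD,1}$ is the infimum of $\sum_j|w_j|$ over finite expansions $f=c+\sum_jw_jD_j$ with $c\in\mathbb R$ and $D_j\in\cD$.
\item[(A3)] The policy $\pi_{GA}\in\Pi$ may depend arbitrarily on $m$ i.i.d.\ demonstrations from $\nu$, whose empirical distribution is $\hat\nu$. The distribution $\hat\mu$ is either $\mu$ itself or the empirical distribution of $m$ i.i.d.\ draws from $\mu$ made after $\pi_{GA}$ is chosen.
\end{itemize}
This is the setting of XLY, who use both versions of $\hat\mu$, with two points made explicit. The first is the symmetry of $\cD$, which is assumed in the results they import from \citet{zhang18}. The second is that the learner's draws are fresh. The appendix shows that neither can be dropped.

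Let $\Rad=\Rad(\cD)$, computed on the demonstrations, and put
\[
\alpha=\inf_{\pi\in\Pi}\Delta\sqrt{2\JS(\rho_\pi,\nu)},\qquad \tau=2\Delta\sqrt{2L/m}.
\]
Replace $\cD$ by its closed convex hull. This set is compact and has the same $d_\cD$, $\Rad$ and $\Delta$. By (A2), each $\log(\rho_\pi/\nu)$ lies in $\Lambda'\cD+\mathbb R$ for every $\Lambda'>\Lambda$, and hence, by compactness, in $\Lambda\cD+\mathbb R$. Thus
\begin{equation}\label{eq:ell}
\ell:=\log(\mu/\nu)=\Lambda D_{GA}+c,
\end{equation}
with $D_{GA}\in\cD$ and $c\in\mathbb R$ depending only on $\pi_{GA}$.

\begin{thm}\label{thm:main}
Assume (A1)--(A3), and let $\epsilon\ge0$, possibly data dependent, satisfy
\[
d_\cD(\hat\nu,\hat\mu)\le\inf_{\pi\in\Pi}d_\cD(\hat\nu,\rho_\pi)+\epsilon.
\]
With probability at least $1-\delta$,
\begin{align}
|V^{\pi_{GA}}-V^{\pi_E}|
&\le\frac{\Rm\sqrt{2\Lambda}}{1-\gamma}\sqrt{2\alpha+\epsilon+4\Rad+3\tau}\notag\\
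&\le\frac{2\Rm\sqrt{2\Lambda}}{1-\gamma}\Bigl(\sqrt\alpha+\sqrt\epsilon+2\sqrt{\Rad}+\sqrt\tau\Bigr).\label{eq:main}
\end{align}
\end{thm}

\begin{proof}
The two parts of Lemma~\ref{lem:game} and \eqref{eq:ell} give $g^2\le2\Rm^2\Lambda\,(\mu-\nu)D_{GA}$. The first part also gives $\inf_\pi d_\cD(\nu,\rho_\pi)\le2\alpha$. Put $Z=d_\cD(\hat\nu,\nu)$ and $U=(\mu-\hat\mu)D_{GA}$. By the symmetry of $d_\cD$ and the triangle inequality,
\[
(\mu-\nu)D_{GA}\le U+d_\cD(\hat\nu,\hat\mu)+Z\le U+2Z+2\alpha+\epsilon.
\]
It remains to show that $U+2Z\le4\Rad+3\tau$ with probability at least $1-\delta$.

Let $t>0$. By \eqref{eq:chord}, $\psi(4tD)\le4t\,\nu D+32t^2\Delta^2$ for all $D\in\cD$. So Lemma~\ref{lem:split} with $\cH=4t\cD$ gives
\[
\E e^{mt(2Z-4\Rad)}\le e^{16mt^2\Delta^2}.
\]
Given the demonstrations and $\pi_{GA}$, the variable $mU$ is zero or a sum of $m$ independent centered terms bounded by $2\Delta$. By \eqref{eq:chord}, the conditional mean of $e^{mtU}$ is at most $e^{2mt^2\Delta^2}$. Hence $\E e^{mt(U+2Z-4\Rad)}\le e^{18mt^2\Delta^2}$, and with probability at least $1-\delta$,
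\[
U+2Z-4\Rad\le18t\Delta^2+\frac{L}{mt}.
\]
The right side equals $3\tau$ at $t=\sqrt{L/(18m\Delta^2)}$.
\end{proof}

Inequality \eqref{eq:main} is what the last display in the appendix of XLY yields. Their printed Theorem~6.2 has $\tau$ in place of $\sqrt\tau$, on the grounds that $\sqrt\tau\le\tau$ when demonstrations are few and confidence is high. In that regime, namely $\tau\ge1$, Theorem~\ref{thm:main} gives the printed bound. For small $\tau$ the printed bound is false, even up to a constant factor.

Table~1 of XLY measures the error differently, by the attained loss $\epsilon_\cD=d_\cD(\hat\nu,\hat\mu)$. With that measure the rate $\sqrt{L/m}$ is correct, and it follows from the same lemma.

\begin{thm}\label{thm:fast}
Assume (A1)--(A3). With probability at least $1-\delta$,
\[
|V^{\pi_{GA}}-V^{\pi_E}|\le\frac{2\Rm}{1-\gamma}\sqrt{\Lambda\epsilon_\cD+2\Lambda\Rad+\frac{2L}m}.
\]
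\end{thm}

\begin{proof}
Let $b=\sum\sqrt{\mu\nu}=\mu e^{-\ell/2}$ and $\beta=-2\log b$. Factor $\mu-\nu=(\sqrt\mu-\sqrt\nu)(\sqrt\mu+\sqrt\nu)$. By Cauchy--Schwarz,
\[
g^2\le\Rm^2(2-2b)(2+2b)=4\Rm^2(1-e^{-\beta})\le4\Rm^2\beta.
\]
Since $\nu e^\ell=1$, equation \eqref{eq:ell} reads $\ell=\Lambda D_{GA}-\psi(\Lambda D_{GA})$. So Lemma~\ref{lem:split} with $\cH=\Lambda\cD$ gives $\E\exp(\frac m2\hat\nu\ell-m\Lambda\Rad)\le1$. Given the demonstrations and $\pi_{GA}$, the conditional mean of $\exp(-\frac m2\hat\mu\ell)$ is at most $b^m=e^{-m\beta/2}$. This holds by independence, or by Jensen's inequality if $\hat\mu=\mu$. Therefore
\[
\E\exp\Bigl(\frac m2\bigl[\beta-(\hat\mu-\hat\nu)\ell-2\Lambda\Rad\bigr]\Bigr)\le1.
\]
Apply Markov's inequality and use $(\hat\mu-\hat\nu)\ell\le\Lambda\epsilon_\cD$.
\end{proof}

In particular, with $\epsilon=\epsilon_\cD$ the printed bound holds for all $m$ and $\delta$ whenever $8\Lambda\Delta^2\ge1$, since then $\sqrt{2L/m}\le\sqrt{2\Lambda}\,\tau$.

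\section{Conclusion}

The linear horizon bound for GAIL rests on two observations. A value gap lets the reward act as a profitable discriminator. A discriminator fitted on half of the data can be tested on the other half, at a cost bounded by the empirical Rademacher complexity. The second observation does not involve the decision process, so it may also shorten other generalization proofs.

\appendix
\section{Necessity of the Corrections in Section~\ref{sec:gail}}

Each example has one state, so a policy is its own occupancy. The expert $\nu$ is uniform and belongs to $\Pi$, so $\alpha=0$. All bounds are multiplied by $1-\gamma$. Unless stated otherwise, $\hat\mu=\mu$ and the learner minimizes $d_\cD(\hat\nu,\rho_\pi)$ exactly, so $\epsilon=0$.

\medskip\noindent
\textbf{The fourth root.} Let the actions be $(x,y)\in\{\pm1\}^2$, with $r=y$. Fix $0<u\le\frac1{16}$ and put
\[
\rho=\tfrac14(1+u^2x)(1+uy),\qquad \Pi=\{\nu,\rho\},\qquad \cD=\{\pm x,\pm uy\}.
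\]
Then $\Delta=1$, $\Lambda=\artanh(u^2)+\artanh(u)/u\in[1,2]$, and $\Rad\le2/\sqrt m$. On the event $\{\hat\nu x\ge u^2,\ \hat\nu y\ge0\}$,
\[
d_\cD(\hat\nu,\rho)=\max\bigl(\hat\nu x-u^2,\ |u\,\hat\nu y-u^2|\bigr)\le\max(\hat\nu x,\ u\,\hat\nu y)=d_\cD(\hat\nu,\nu).
\]
A learner that breaks ties toward $\rho$ therefore has gap $g=u$ on this event.

By Stirling's formula, the event has probability $e^{-mI+o(m)}$, where $I$ is the KL divergence of a sign of mean $u^2$ from a fair sign. Jensen's inequality gives $I\le\log(1+u^4)<u^4$. So for large $m$ the probability exceeds $\delta=e^{-mu^4}$. For this $\delta$ we have $\tau=2\sqrt2\,u^2$, and the printed bound is at most $8\sqrt2\,u^2+o(1)<u$. The true gap is $u=(L/m)^{1/4}$, and $u$ can be arbitrarily small, so no constant factor repairs the bound. The example also works with a fresh sample $\hat\mu$: one may take $\epsilon=d_\cD(\hat\mu,\mu)$, which is at most $4/\sqrt m$ with conditional probability at least $\frac12$.

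\medskip
In the remaining examples the actions are $y=\pm1$, the reward is $r=y$, and $\rho_u=(1+uy)/2$.

\medskip\noindent
\textbf{A lower bound on $\Lambda\Delta^2$.} Take $\Pi=\{\rho_0,\rho_{1/2}\}$ and $\cD=\{\pm\Delta y\}$. Then $\Lambda=\artanh(\frac12)/\Delta$ and $\Rad\le\Delta/\sqrt m$. Let $4$ divide $m$ and put $\delta=e^{-m}$. With probability at least $2^{-m}>\delta$ we have $\hat\nu=\rho_{1/2}$, and then $\epsilon_\cD=0$ and $g=\frac12$. The printed bound is $O(m^{-1/4}+\sqrt\Delta)$. It therefore fails for small $\Delta$ and large $m$, even with $\epsilon=\epsilon_\cD$.

\medskip\noindent
\textbf{Symmetry.} Take the same $\Pi$ and $\cD=\{y\}$. Then $\Rad=0$ and $d_\cD(\hat\nu,\rho_u)=\hat\nu y-u$, so the learner always picks $\rho_{1/2}$. The gap is $\frac12$, while \eqref{eq:main} tends to $0$ as $m\to\infty$ with $\delta$ fixed.

\medskip\noindent
\textbf{Fresh draws.} Take $\cD=\{\pm y\}$, and let $\Pi$ consist of $\rho_0$ and all $\rho_u$ with rational $u\in[\frac12,\frac34]$. Draw an independent sample of size $m$ from each policy before choosing. Almost surely, the sample of some $\rho_u$ with $u\ge\frac12$ has empirical distribution exactly $\hat\nu$. Choosing that policy and reusing its sample gives $\epsilon=0$ and $g\ge\frac12$. Again \eqref{eq:main} tends to $0$.

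\end{document}
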